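# Outlier Correction by $\ell_1$ Minimization with the Best Generative Model: Beyond 0.239, and a Barrier at 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what fraction of adversarial outliers $\ell_1$ minimization can correct when the generator $G:\mathbb R^k\to\mathbb R^n$ may be any continuous map. For Gaussian linear generators the fraction is $0.2390\ldots$. We prove that, for recovery of the latent vector to any prescribed positive resolution, the optimal fraction tends to exactly $1/4$ as $k\to\infty$. The upper bound holds for every continuous generator and every $n$, and a ReLU network of logarithmic depth matches it. For exact recovery, we construct Hölder continuous generators with $n=O(k)$ that correct a fraction $0.2437$. We also prove that exact recovery stays below $1/4$ by an absolute constant for every continuous generator of large latent dimension.

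## 1. Introduction

A vector $z_0\in\mathbb R^k$ is mapped to $G(z_0)\in\mathbb R^n$, and some of the $n$ entries are then replaced by arbitrary numbers. We observe $y=G(z_0)+e$ with a sparse outlier vector $e$, and we estimate $z_0$ by minimizing $\|G(z)-y\|_1$.

Linear maps $G$ have been studied at length. Ellis and Morgenthaler (1992) asked which designs give $\ell_1$ regression the highest breakdown point. Candès and Tao (2005) proved that a Gaussian matrix tolerates a constant fraction of outliers. Dwork, McSherry and Talwar (2007) found the sharp fraction for large $n/k$:
$$\rho_0=\mathbb P\big(|\mathcal N(0,1)|>\sqrt{2\log 2}\big)=0.2390\ldots$$
Karmalkar and Price (2019) obtained the same threshold for sparse signals.

Nonlinear maps have been treated one model at a time. Mazumdar and Rawat (2018) analyzed one ReLU layer, and Jalal et al. (2020) gave a robust estimator for generative priors. For phase retrieval, Huang, Li and Xu (2023) found the sharp $\ell_1$ thresholds $0.2043$ and $0.1185$. Closest to our work, Yi, Gao, Wang, Wu and Xu (2023) regard a multi-layer generator as a nonlinear version of the Candès–Tao code. They give a necessary and sufficient recovery condition for an arbitrary $G$, and verify it for random ReLU and leaky ReLU networks at an unspecified fraction $\rho^*>0$.

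Their viewpoint raises a question that seems not to have been asked: *how large can $\rho^*$ be for the best generator?* To our knowledge, no generator of large latent dimension was known to exceed $\rho_0$, and no bound below the trivial $1/2$ had been given for all continuous generators.

Our contributions are as follows.

1. No continuous generator corrects more than a fraction $1/4+o_k(1)$, even at a very coarse resolution (Theorem 4).
2. ReLU networks approach $1/4$ at every positive resolution (Theorem 7).
3. Nonlinear generators of constant rate achieve exact recovery at the fraction $0.2437>\rho_0$ (Theorem 8).
4. In large dimension, exact recovery cannot approach $1/4$ (Theorem 11).

Section 2 states the problem, and Section 3 collects the tools. Sections 4–7 prove the four results in order, and Section 8 concludes.

**Notations:** $\mathcal B$ is the closed Euclidean unit ball of $\mathbb R^k$. We write $[m]=\{1,\dots,m\}$, $x_+=\max(x,0)$, and $\|v\|_{\rm av}$ for the average of the $|v_i|$. The restriction of $v$ to an index set $K$ is $v_K$. Scalar functions act on vectors entrywise. Logarithms are natural. The constants $C,c>0$ and those in $O(\cdot)$ are absolute.

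## 2. Problem Statement

A *generator* is a continuous map $G:\mathcal B\to\mathbb R^n$. A measurement matrix $M$ is covered by replacing $G$ with $MG$. We study
$$\min_{z\in\mathcal B}\|G(z)-y\|_1,\qquad y=G(z_0)+e. \tag{1}$$

Let $0\le\epsilon\le1$. We say that $G$ *corrects $l$ outliers at resolution $\epsilon$* if, for all $z_0,z\in\mathcal B$ and all $e$ with at most $l$ nonzero entries,
$$\|G(z)-y\|_1\le\|G(z_0)-y\|_1\quad\Longrightarrow\quad z=z_0\ \text{ or }\ \|z-z_0\|_2<\epsilon .$$

**Remarks:** (1) For $\epsilon=0$, this says that $z_0$ is always the unique solution of (1), which is the guarantee of Yi et al. (2) For $\epsilon>0$, the error is measured in the latent space. The guarantee covers every point that fits the data as well as the truth, so it also applies when one keeps the best of several candidates that include $z_0$. Our upper bound at positive resolution refers to this guarantee, and not to the global minimizer alone. (3) Some regularity is needed. A discontinuous injection of $\mathcal B$ into the line spanned by $(1,\dots,1)$ corrects any $l<n/2$.

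## 3. Performance Analysis: Preliminaries

For an integrable real random variable $D$ and $s\ge0$, define
$$L_D(s)=\mathbb E\big|s|D|-1\big|,\qquad \beta(D)=\tfrac12\Big(1-\min_{s\ge0}L_D(s)\Big).$$
For a vector $v$, we define $L_v$ and $\beta(v)$ by taking $D$ to be a uniformly random entry. The function $L_D$ is convex, and
$$|L_D(s)-L_D(s')|\le|s-s'|\,\mathbb E|D|,\qquad \big|s\,\mathbb E|D|-1\big|\le L_D(s). \tag{2}$$
Since $L_D(0)=1$, the minimum is attained at some $s$ with $s\,\mathbb E|D|\le2$. We will also use
$$t\,\big(1-L_D(1/t)\big)=\mathbb E|D|-2\,\mathbb E(|D|-t)_+\qquad(t>0). \tag{3}$$

We begin with a dual form of the recovery condition of Yi et al.

**Theorem 1.** *Let $0\le l\le n$ be an integer. A generator corrects $l$ outliers at resolution $\epsilon$ if and only if $l<n\,\beta(G(z)-G(z'))$ for all $z\ne z'$ with $\|z-z'\|_2\ge\epsilon$.*

*Proof.* Let $v=G(z)-G(z')$. If $e$ is supported on $K$, then
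$$\|v-e\|_1-\|e\|_1\ge\|v_{K^c}\|_1-\|v_K\|_1,$$
with equality when $e_K=v_K$. So the requirement on this pair is that $2\|v_K\|_1<\|v\|_1$ for all $|K|\le l$. The sum of the $l$ largest $|v_i|$ equals $\min_{t\ge0}[\,lt+\sum_i(|v_i|-t)_+]$, and $t=0$ never gives a value below $\|v\|_1/2$. By (3), the requirement holds exactly when $2l<n(1-L_v(1/t))$ for some $t>0$. ∎

Accordingly, we define
$$\beta_\epsilon(G)=\inf\{\beta(G(z)-G(z')):\ z\ne z',\ \|z-z'\|_2\ge\epsilon\}.$$
Then $G$ corrects every $l<n\beta_\epsilon(G)$ and no $l>n\beta_\epsilon(G)$. Note that $\beta_0\le\beta_\epsilon\le\beta_1\le1/2$. Optimizing $t$ in (3) gives $\beta(\mathcal N(0,1))=\rho_0$.

The number $1/4$ comes from the triangle wave
$$\Lambda(x)=1-2\,{\rm dist}(x,2\mathbb Z)=\frac8{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(\pi jx)}{j^2}. \tag{4}$$
Its Fourier coefficients are nonnegative, so it is positive definite.

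**Lemma 2.** *For every real $x$,*
$$\big||x|-1\big|\ \ge\ \tfrac12+\tfrac12\Lambda(x)+(|x|-2)_+,$$
*with equality when $|x|\le2$.*

*Proof.* For $|x|\le2$, both sides equal $1-{\rm dist}(x,2\mathbb Z)$. For $|x|\ge2$, the inequality reduces to $\Lambda(x)\le1$. ∎

Both of our constructions use the following concentration lemma, which is proved in the Appendix.

**Lemma 3.** *Let $0<\eta\le1/4$ and $A,R\ge1$. Let $\Phi:\mathbb R^{2p}\to[0,3]$ be $2$-periodic in each variable and $A$-Lipschitz for the $\ell_1$ norm, with mean $\bar\Phi$ over $[0,2]^{2p}$. Let $H_1,\dots,H_p\in\mathbb R^{n\times q}$ have $\mathcal N(0,1)$ entries, and let $\delta_1,\dots,\delta_p\in\mathbb R^n$ have entries uniform on $[0,2]$, all independent. Suppose that $n\ge C\eta^{-2}pq\log(pAR/\eta)$. Then, with probability at least $1-e^{-c\eta^2n}$, every $H_j$ has operator norm at most $3\sqrt n$, and*
$$\frac1n\sum_{i=1}^n\Phi\Big(\big((H_ju_j+\delta_j)_i,\ (H_ju'_j+\delta_j)_i\big)_{j\in[p]}\Big)\le\bar\Phi+\eta$$
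*simultaneously for all $u_j,u_j'\in\mathbb R^q$ of Euclidean norm at most $R$ with $\|u_j-u'_j\|_2\ge p/\eta$ for every $j$.*

## 4. Limits of $\ell_1$ Minimization for Continuous Generative Models

**Theorem 4 (main theorem).** *For every $k\ge3$, every $n$ and every generator $G$,*
$$\beta_1(G)\le\frac14+C\sqrt{\frac{\log\log k}{\log k}}.$$

We outline the proof. Lemma 5 shows that above $1/4$, only boundedly many outputs can lie at comparable distances from each other. It adapts the averaging argument of Plotkin (1960). This is not enough by itself, because a generator may spread its outputs over arbitrarily many scales. We therefore choose a scale at each point, as in a Whitney decomposition, and obtain a cover of $\mathcal B$ of bounded multiplicity. Lemma 6 then bounds $k$.

**Lemma 5.** *For $0<\eta\le1/4$ there is an integer $N\le\exp(C\eta^{-2}\log(1/\eta))$ with the following property. If $r>0$, and all distinct $x,x'$ in a set $X\subset\mathbb R^n$ satisfy*
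$$r\le\|x-x'\|_{\rm av}\le26r,\qquad \beta(x-x')\ge\tfrac14+\eta,$$
*then $|X|\le N$.*

*Proof.* Each pair has an $s$ with $L_{x-x'}(s)\le\frac12-2\eta$. By (2), $0<s\le3/(2r)$. Round $s$ up to a multiple of $\eta/(26r)$, which increases $L_{x-x'}(s)$ by at most $\eta$. Color the pair by the rounded value. At most $40/\eta$ colors occur.

By Lemma 2, a pair of color $s$ satisfies $\frac1n\sum_i\Lambda(s(x_i-x_i'))\le-2\eta$. If $p$ points form a clique of color $s$, positive definiteness gives
$$0\le\sum_{x,x'}\frac1n\sum_i\Lambda\big(s(x_i-x_i')\big)\le p-2\eta\,p(p-1).$$
So there is no monochromatic clique of size $\lceil1/\eta\rceil$. By Ramsey's theorem, a complete graph on $b^{bp}$ vertices with $b\ge2$ edge colors has a monochromatic clique of size $p$. The bound follows. ∎

The next lemma is a classical form of Lebesgue's covering theorem.

**Lemma 6.** *Suppose that finitely many relatively open sets cover $\mathcal B$, and each lies in an open Euclidean ball of radius $1$. Then some point belongs to at least $k+1$ of them.*

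*Proof.* Let $c_a$ be the centers, let $\phi_a$ be a subordinate partition of unity, and put $f=\sum_a\phi_ac_a$. By compactness, $\|f(z)-z\|_2\le1-\gamma$ on $\mathcal B$ for some $\gamma>0$. If $\|w\|_2\le\gamma$, then $z\mapsto w+z-f(z)$ maps $\mathcal B$ into itself and has a fixed point by Brouwer's theorem. Thus $f(\mathcal B)$ contains a ball. If every point belonged to at most $k$ sets, $f(\mathcal B)$ would lie in finitely many affine hyperplanes. ∎

*Proof (of Theorem 4).* Suppose that $\beta_1(G)=\frac14+\eta$ with $\eta>0$, and take $N$ from Lemma 5. It suffices to prove
$$k+1\le2N^2(N+1). \tag{5}$$
Indeed, (5) gives $\log k\le C\eta^{-2}\log(1/\eta)$, which implies the theorem.

Call $z,z'$ *far* if $\|z-z'\|_2\ge1$. Put $d(z,z')=\|G(z)-G(z')\|_{\rm av}$ and $B_d(z,r)=\{z'\in\mathcal B:d(z,z')<r\}$. Call a subset of $\mathcal B$ *thick* if it cannot be covered by $N$ open Euclidean unit balls. From any $N+1$ thick sets we can greedily choose mutually far representatives.

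If $\mathcal B$ is not thick, Lemma 6 gives (5). Otherwise define
$$R(z)=\inf\{r>0:\ B_d(z,r)\text{ is thick}\}.$$
This function is bounded and $1$-Lipschitz for $d$, hence continuous. It is also bounded away from zero. Indeed, every thick set contains a point far from $z$, and $d$ is positive on the compact set of far pairs because $\beta(0)=0$.

For $r\in2^{\mathbb Z}$, let $V_r=\{z:r<R(z)<4r\}$. These open sets cover $\mathcal B$, finitely many are nonempty, and each point lies in at most two. Choose a maximal set $P_r\subset V_r$ with mutual $d$-distances at least $9r$. It is finite, and the sets
$$U_{r,p}=V_r\cap B_d(p,9r),\qquad p\in P_r,$$
cover $V_r$.

*For fixed $r$, each point lies in at most $N$ of these sets.* Otherwise $N+1$ centers $p$ have mutual $d$-distances in $[9r,18r)$. Each $B_d(p,4r)$ is thick, so these balls have mutually far representatives. Their mutual $d$-distances lie in $[r,26r]$, contradicting Lemma 5.

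*Each $U_{r,p}$ is covered by $N(N+1)$ open unit balls.* Greedily choose points $u_1,u_2,\ldots\in U_{r,p}$ that are mutually far and at mutual $d$-distance at least $r$. Their $d$-distances are below $18r$, so by Lemma 5 the process stops after at most $N$ steps. Every point of $U_{r,p}$ then lies, for some $a$, in the open unit ball around $u_a$ or in $B_d(u_a,r)$. The latter set is not thick, since $R(u_a)>r$. This proves the claim.

Now intersect each $U_{r,p}$ with the unit balls that cover it. We obtain a cover as in Lemma 6, in which each point lies in at most $2\cdot N\cdot N(N+1)$ sets. This proves (5). ∎

## 5. Recovery Guarantees Using $\ell_1$ Minimization for a Folded ReLU Generative Model

The equality case of Lemma 2 shows how to reach $1/4$: the outputs for distant inputs should look like independent uniform variables. We arrange this by folding a Gaussian layer. Periodic functions of dithered projections are used for embeddings by Boufounos, Rane and Mansour (2017). Tent maps appear in the analog codes of Chen and Wornell (1998), and their implementation by deep networks is due to Telgarsky (2016).

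**Theorem 7 (main theorem).** *Let $0<\eta\le1/4$, $0<\epsilon\le1$ and $n\ge C\eta^{-2}k\log(1/(\eta\epsilon))$. Let $H\in\mathbb R^{n\times k}$ and $\delta\in\mathbb R^n$ be distributed as in Lemma 3, and put*
$$G(z)=\tfrac12+\tfrac12\Lambda\Big(\frac{Hz}{\eta\epsilon}+\delta\Big).$$
*With probability at least $1-e^{-c\eta^2n}$, we have $\beta_\epsilon(G)\ge\frac14-\frac\eta2$, and $G$ is computed on $\mathcal B$ by a ReLU network of width $2n$ and depth $O(\log(n/\epsilon))$. The same holds for leaky ReLU with any slope $0<h<1$.*

*Proof.* Apply Lemma 3 with $p=1$, $A=2$, $R=1/(\eta\epsilon)$ and
$$\Phi(x,x')=\big||\Lambda(x)-\Lambda(x')|-1\big|.$$
If $x,x'$ are independent and uniform on $[0,2]$, then $\Lambda(x),\Lambda(x')$ are independent and uniform on $[-1,1]$. Their difference lies in $[-2,2]$ and is uniform modulo $2$. Hence $\bar\Phi=1/2$ by Lemma 2. Taking $u=Rz$ and $u'=Rz'$, we get $L_{G(z)-G(z')}(2)\le\frac12+\eta$ whenever $\|z-z'\|_2\ge\epsilon$. This is the first claim.

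On the same event, all arguments of $\Lambda$ lie in $[-2^d,2^d]$ for a positive integer $d=O(\log(n/\epsilon))$. Add $2^d$, and apply the maps $x\mapsto|x-2^j|$ for $j=d,d-1,\dots,1$. These steps preserve $\Lambda(x)$ and end in $[0,2]$, where $\frac12+\frac12\Lambda(x)=|x-1|$. Each absolute value needs two neurons, since $|x|=(\sigma(x)+\sigma(-x))/(1-h)$ for the activation $\sigma$ with negative-side slope $h\in[0,1)$. ∎

By Theorems 4 and 7, the supremum of $\beta_\epsilon(G)$ over all $n$ and $G$ tends to $1/4$ as $k\to\infty$, uniformly in $0<\epsilon\le1$.

## 6. Exact Recovery Guarantees Using $\ell_1$ Minimization for a Multiscale Generative Model

We now turn to $\epsilon=0$. Define
$$\rho_1=\frac7{24}+\frac1{\sqrt2}-\frac{1092\sqrt2-37}{2880\log2}=0.243702\ldots$$

**Theorem 8 (main theorem).** *For every $\rho<\rho_1$ there are $C_\rho,\gamma_\rho>0$ with the following property. For every $k$ there is a map $G:\mathbb R^k\to\mathbb R^n$, with $n\le C_\rho k$ and Hölder exponent $\gamma_\rho$, such that $z_0$ is the unique minimizer over $\mathbb R^k$ of $\|G(z)-G(z_0)-e\|_1$ for every $z_0$ and every $e$ with at most $\rho n$ nonzero entries.*

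The generator is a sum of smoothed square waves at rapidly increasing frequencies. For a given pair of inputs, the low frequencies contribute almost nothing, and the high frequencies act like independent bits. One frequency in between is uncontrolled. We distribute the frequencies cyclically over many blocks of coordinates, as in the embedding of Assouad (1983), so that this frequency affects only one block.

Let $\theta=1/\sqrt2$, let $\zeta_p,\zeta'_p$ be independent fair bits in $\{0,1\}$, and put
$$T=\tfrac12\sum_{p\ge0}\theta^p(\zeta_p-\zeta_p').$$

**Lemma 9.** $\int_0^1L_T(2\theta^x)\,dx=1-2\rho_1$.

The computation is in the Appendix. The next lemma lets one finite family of random layers serve at all locations and scales.

**Lemma 10.** *There is an absolute $c_0\in(0,1)$ such that, for all $k$ and $R>0$, some $1$-Lipschitz map $\Psi:\mathbb R^k\to\mathbb R^{4k}$ satisfies $\|\Psi(z)\|_2=R$ for all $z$, and*
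$$\|\Psi(z)-\Psi(z')\|_2\ge c_0\|z-z'\|_2\quad\text{whenever }\|z-z'\|_2\le c_0R.$$

*Proof.* By Kashin (1977), $\mathbb R^{2k}$ has a $k$-dimensional subspace on which $\|x\|_1\ge2c_0\sqrt{2k}\,\|x\|_2$. So there is $W\in\mathbb R^{2k\times k}$ with $\|Wv\|_2=\sqrt{2k}\|v\|_2$ and $\|Wv\|_{\rm av}\ge2c_0\|v\|_2$. Put
$$\Psi(z)=\frac R{\sqrt{2k}}\exp({\rm i}\,Wz/R)\in\mathbb C^{2k}.$$
We have $|x|-x^2\le|e^{{\rm i}x}-1|\le|x|$ for real $x$. The upper bound shows that $\Psi$ is $1$-Lipschitz. With $v=z-z'$, the lower bound and the Cauchy–Schwarz inequality give $\|\Psi(z)-\Psi(z')\|_2\ge2c_0\|v\|_2-\|v\|_2^2/R$. ∎

*Proof (of Theorem 8).* Fix an integer $J\ge\max(4,1/c_0)$, and set
$$a=\theta^{1/J},\qquad b=J^6,\qquad R=b^{J^2}/c_0 .$$
Take $\Psi$ from Lemma 10. Let $\chi:\mathbb R\to[0,1]$ be $2$-periodic and $J$-Lipschitz, and equal to the indicator of $[0,1)+2\mathbb Z$ except within distance $1/(2J)$ of the integers. For $1\le i<J$, define
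$$\Phi_i\big((x_p,x_p')_{0\le p<J}\big)=\bigg|\,a^i\Big|\sum_{p=0}^{J-1}\theta^p\big(\chi(x_p)-\chi(x_p')\big)\Big|-1\bigg| .$$
This function is $J$-Lipschitz with values in $[0,3]$. Its mean is $L_T(2a^i)+O(1/J)$.

Draw $J^2$ independent pairs $(H_j,\delta_j)\in\mathbb R^{n'\times4k}\times\mathbb R^{n'}$ as in Lemma 3, and extend them to all $j\in\mathbb Z$ with period $J^2$. The pairs with indices $j,j+J,\dots,j+(J-1)J$ are independent. Apply Lemma 3, with $\eta=1/J$, to each such list and each $\Phi_i$. There are fewer than $J^3$ applications. They all succeed with positive probability when $n'$ is $k$ times a sufficiently large integer depending only on $J$. Fix such an outcome, and put
$$F_j(z)=\chi\big(H_j\Psi(b^jz)+\delta_j\big).$$
Then
$$\|F_j(z)-F_j(z')\|_{\rm av}\le\min\{1,\ 3Jb^j\|z-z'\|_2\}. \tag{6}$$
The generator has $n=Jn'$ coordinates, with one block for each residue $r$ modulo $J$:
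$$G^{(r)}(z)=\frac12\sum_{j\in\mathbb Z,\ j\equiv r}a^j\big(F_j(z)-F_j(0)\big).$$
The series converges locally uniformly by (6), since $a<1<ab$.

Fix $z\ne z'$ and let $v=G(z)-G(z')$. Choose $j_0$ with $b^{-1/2}\le b^{j_0}\|z-z'\|_2<b^{1/2}$, and put $s=2a^{-j_0}$. For $0\le i<J$, the block of $sv$ with residue $j_0+i$ is
$$\sum_{p\in\mathbb Z}a^{i}\theta^p\big(F_{j_0+i+pJ}(z)-F_{j_0+i+pJ}(z')\big).$$
By (6), the terms with $p<0$ have total $\|\cdot\|_{\rm av}$-norm at most $\sum_{\nu\ge1}2^\nu\cdot3Jb^{1/2-\nu}=O(1/J)$. The terms with $p\ge J$ have total norm $O(\theta^J)=O(1/J)$. The whole block has norm $O(1)$.

Suppose that $i\ge1$ and $0\le p<J$, and let $j=j_0+i+pJ$. Then $J^3\le b^j\|z-z'\|_2\le c_0R$, so Lemma 10 gives $\|\Psi(b^jz)-\Psi(b^jz')\|_2\ge J^2$. This is the separation required in Lemma 3. Hence the average of $\big|s|v_\nu|-1\big|$ over the coordinates $\nu$ of this block is at most $L_T(2a^i)+O(1/J)$. For the block with $i=0$, the average is $O(1)$. By (2) and Lemma 9,
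$$L_v(s)\le\frac1J\sum_{i=1}^{J-1}L_T(2\theta^{i/J})+O(1/J)=1-2\rho_1+O(1/J).$$
Thus $\beta(v)>\rho$ for all pairs once $J$ is large in terms of $\rho$. The proof of Theorem 1 applies on any domain and gives exact recovery.

Finally, $\|v\|_{\rm av}=O(a^{j_0})=O(\|z-z'\|_2^{\gamma_\rho})$ with $\gamma_\rho=\log(1/a)/\log b$. ∎

**Remarks:** A routine application of Dvoretzky's theorem explains why we use infinitely many scales. Suppose that $G$ is injective and is affine on some open set, as a finite ReLU network is. Its differences then include nonzero multiples of all nonzero vectors in a $k$-dimensional subspace $V$. By Dvoretzky (1961), there is a linear map $W:\mathbb R^p\to V$ with $\|x\|_2\le\|Wx\|_{\rm av}\le2\|x\|_2$, where $p=p(k)\to\infty$.

Let $v=Wg/\sqrt p$ with $g$ standard Gaussian. Each entry of $v$ is a centered Gaussian, so $\mathbb EL_v(s)\ge1-2\rho_0$. The Gaussian Poincaré inequality gives ${\rm Var}\,L_v(s)\le4s^2/p$. With probability tending to one, $1/2\le\|v\|_{\rm av}\le3$, so by (2) it suffices to test a fine finite grid in $[0,4]$. Hence $\beta_0(G)\le\rho_0+o_k(1)$ for such $G$.

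## 7. Limits of Exact Recovery Using $\ell_1$ Minimization

**Theorem 11 (main theorem).** *There are absolute constants $\lambda>0$ and $k_0$ such that $\beta_0(G)<\frac14-\lambda$ for every $k\ge k_0$, every $n$ and every generator $G$.*

We outline the proof. By Lemma 2, a fraction close to $1/4$ forces a nonnegative characteristic function to almost vanish at a frequency set by the scale of the differences. We find differences at a nearly continuous range of scales whose characteristic functions are ordered. The smallest of these functions then almost vanishes on a whole interval, which is incompatible with bounded support.

Let $m\ge2$, and let $\Gamma=\{\pm1\}^m$ act on the unit sphere $\mathcal S$ of $(\mathbb R^q)^m$ by changing the signs of the $m$ blocks. For $S\subset[m]$, write $g^S=\prod_{j\in S}g_j$.

The first lemma combines the Borsuk–Ulam theorem for products of spheres (Fadell and Husseini, 1988) with a degree argument. Equalizing functions along an orbit is a known route to results of Dvoretzky type (Dol'nikov and Karasev, 2011).

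**Lemma 12.** *Let $\Delta_1,\dots,\Delta_m:\mathcal S\to[0,1]$ be continuous $\Gamma$-invariant functions with sum $1$, such that $\Delta_j(z)=0$ whenever the $j$-th block of $z$ is zero. Let $\psi_1,\dots,\psi_r:\mathcal S\to\mathbb R$ be continuous, with $r\geq1$ and $q>2^mr$. Then there is $z\in\mathcal S$ such that $\Delta_j(z)=1/m$ for all $j$, and every $\psi_a$ is constant on the orbit $\Gamma z$.*

*Proof.* Let $P$ be the probability simplex in $\mathbb R^m$, with barycenter $o$. Pull all functions back to $P\times(S^{q-1})^m$ through $(\alpha,u)\mapsto(\sqrt{\alpha_j}\,u_j)_j$. The group acts freely on this space, with quotient $Y=P\times Q$, where $Q=(\mathbb{RP}^{q-1})^m$. We use cohomology modulo $2$, so that
$$H^*(Q)=\mathbb F_2[x_1,\dots,x_m]/(x_1^q,\dots,x_m^q).$$

For $S\ne\emptyset$, the function $z\mapsto\sum_{h\in\Gamma}h^S\psi_a(hz)$ defines a section of a line bundle over $Y$ with first Stiefel–Whitney class $\sum_{j\in S}x_j$. All these sections vanish exactly where every $\psi_a$ is constant on the orbit. The direct sum of the bundles has top class
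$$w=\prod_{S\ne\emptyset}\Big(\sum_{j\in S}x_j\Big)^r .$$
This class is nonzero, because it is a nonzero polynomial of degree less than $q$. It restricts to zero on the open set $U'$ where some section is nonzero. So it comes from $H^*(Y,U')$.

The map $\Delta=(\Delta_j)_j:(Y,\partial P\times Q)\to(P,\partial P)$ preserves the faces of $P$. The straight-line homotopy therefore joins it to the projection through maps of pairs. Let $\omega$ be the pullback under $\Delta$ of the generator of $H^{m-1}(P,\partial P)$. By the Künneth formula, $\omega\smile w\ne0$ in $H^*(Y,\partial P\times Q)$.

The class $\omega$ comes from $H^*(Y,U)$, where $U=\{\Delta\ne o\}$. If the lemma failed, the open sets $U$ and $U'$ would cover $Y$. Then $\omega\smile w$ would come from $H^*(Y,U\cup U')=0$, a contradiction. ∎

Next, consider any map $x:\Gamma\to\mathbb R^n$. For $g\in\Gamma$, let
$$D_g=x_i(h)-x_i(hg),$$
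where $i\in[n]$ and $h\in\Gamma$ are independent and uniform. Let $\Gamma_j$ be the subgroup on which $g_{j+1}=\dots=g_m=1$. Let $D^{(j)}$ be $D_g$ with $g$ also random, independent and uniform on $\Gamma_j$. Write $f_j$ for the characteristic function of $D^{(j)}$, and $L_j=L_{D^{(j)}}$.

**Lemma 13.** *We have $1=f_0\ge f_1\ge\dots\ge f_m\ge0$, and $\mathbb E|D^{(j)}|$ is nondecreasing in $j$. Suppose further that $\mathbb E|D^{(j)}|=j/m$ for all $j$. Then, for $j\in[m]$, $s>0$ and $g$ uniform on $\Gamma_j$,*
$$|L_j(s)-L_{j-1}(s)|\le\frac{3s}m,\qquad {\rm Var}_g\big(\mathbb E|D_g|\big)\le\frac1m,\qquad {\rm Var}_g\big(L_{D_g}(s)\big)\le\frac{9s^2}m .$$

*Proof.* Put $p_S(\xi)=\mathbb E_i\big|\mathbb E_h\,h^Se^{{\rm i}\xi x_i(h)}\big|^2\ge0$. By Parseval's identity, $\sum_Sp_S=1$, and the characteristic function of $D_g$ is $\sum_Sp_S(\xi)g^S$. In particular, $D_g$ is symmetric. Averaging over $\Gamma_j$ gives $f_j=\sum_{S\cap[j]=\emptyset}p_S$, which proves the first claim.

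For real $u$ and $t>0$, we have
$$|u|=\frac1\pi\int_{\mathbb R}\frac{1-\cos\xi u}{\xi^2}\,d\xi,\qquad \big||u|-t\big|=|u-t|+|u+t|-|u|-t .$$
With $t=1/s$, these identities give
$$\mathbb E|D_g|=\sum_{S\ne\emptyset}w_S(1-g^S),\qquad L_{D_g}(s)=1+s\sum_{S\ne\emptyset}c_S(1-g^S), \tag{7}$$
where
$$w_S=\frac1\pi\int_{\mathbb R}\frac{p_S(\xi)}{\xi^2}\,d\xi,\qquad c_S=\frac1\pi\int_{\mathbb R}\frac{p_S(\xi)\,(2\cos(\xi/s)-1)}{\xi^2}\,d\xi .$$
The $w_S$ are finite, since their sum is $\mathbb E|D^{(m)}|$, and $|c_S|\le3w_S$. Averaging (7) yields
$$\mathbb E|D^{(j)}|-\mathbb E|D^{(j-1)}|=\sum_{\min S=j}w_S\ge0,\qquad L_j(s)-L_{j-1}(s)=s\sum_{\min S=j}c_S .$$
Under the additional hypothesis, the first sum equals $1/m$. This bounds $|L_j-L_{j-1}|$.

For the variances, group the terms of (7) according to $S'=S\cap[j]$. The characters $g^{S'}$ are orthonormal on $\Gamma_j$. When $S'\ne\emptyset$, all sets in its group have the same minimum, so their total $w$-weight is at most $1/m$. These totals add up to at most $1$, so their squares add up to at most $1/m$. Both variance bounds follow. ∎

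*Proof (of Theorem 11).* Fix $0<\lambda\le1/50$, and let $\Sigma=\lambda\mathbb Z\cap(0,41]$. Choose a multiple $m$ of $10$ with $m\ge10^6\lambda^{-3}$. Put $r=2^m(|\Sigma|+1)$ and $q=2^mr+1$. Suppose that $k\ge qm$ and $\beta_0(G)\ge\frac14-\lambda$. Then $G$ is injective, and we may regard $\mathcal S$ as a subset of $\mathcal B$.

*Step 1: choosing an orbit.* For $z\in\mathcal S$, let $\tau(z)$ be the average of $\|G(hz)-G(h'z)\|_{\rm av}$ over $h,h'\in\Gamma$. This function is continuous, positive and invariant. Form the variables above from $x(h)=G(hz)/\tau(z)$, and set
$$\Delta_j(z)=\mathbb E|D^{(j)}|-\mathbb E|D^{(j-1)}|,\qquad v_g(z)=\frac{G(z)-G(gz)}{\tau(z)} .$$
The $\Delta_j$ are continuous, invariant and nonnegative, with sum $1$. If the $j$-th block of $z$ is zero, then $gz$ does not depend on $g_j$, so $\Delta_j(z)=0$.

Apply Lemma 12 to the $r$ functions $\|v_g\|_{\rm av}$ and $L_{v_g}(s)$, where $g\in\Gamma$ and $s\in\Sigma$. At the resulting point $z$, each of them equals its orbit average. Thus
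$$\mathbb E|D^{(j)}|=j/m,\qquad \|v_g\|_{\rm av}=\mathbb E|D_g|,\qquad L_{v_g}(s)=L_{D_g}(s)\quad(s\in\Sigma).$$

*Step 2: a scale for each $j$.* Let $m/10\le j\le m$. By Lemma 13 and Chebyshev's inequality, a uniform $g\in\Gamma_j$ satisfies
$$\big|\|v_g\|_{\rm av}-j/m\big|\le\lambda,\qquad |L_{v_g}(s)-L_j(s)|\le\lambda\quad\text{for all }s\in\Sigma,$$
except with probability at most $(1+9\cdot41^3/\lambda)/(m\lambda^2)<1$. Fix such a $g$. Then $1/20\le\|v_g\|_{\rm av}\le2$.

Since $\beta$ is invariant under scaling, $\beta(v_g)\ge\frac14-\lambda$. So $L_{v_g}$ takes a value at most $\frac12+2\lambda$ somewhere in $(0,40]$. Round this point up to $s_j\in\Sigma$. By (2),
$$L_j(s_j)\le\tfrac12+5\lambda,\qquad\text{and hence}\qquad 0.4\le s_j\,j/m\le1.6 . \tag{8}$$
In particular, $s_{m/10}\ge4$, $\,0.4\le s_m\le1.6$, and every $s_j\le16$.

*Step 3: the intermediate scales.* Let $s\in[2,4]$, and let $j$ be the smallest index above $m/10$ with $s_j\le s$. Then $s_j\le s\le s_{j-1}$. By Lemma 13 and (8),
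$$L_j(s_{j-1})\le\tfrac12+5\lambda+48/m\le\tfrac12+6\lambda .$$
Convexity gives $L_j(s)\le\frac12+6\lambda$.

On the other hand, Lemma 2, the expansion (4) and $f_j\ge0$ give, for all $j$ and $s$,
$$L_j(s)\ge\frac12+\frac4{\pi^2}f_j(\pi s)+\mathbb E\big(s|D^{(j)}|-2\big)_+ .$$
We apply this to the pairs $(j,s)$ just found, using $f_m\le f_j$, and also to $(m,s_m)$. We obtain
$$0\le f_m\le15\lambda\ \text{ on }[2\pi,4\pi],\qquad \mathbb P\big(|D^{(m)}|>8\big)\le5\lambda . \tag{9}$$

*Step 4: passing to the limit.* If the theorem were false, random variables satisfying (9) would exist along a sequence $\lambda\to0$. This sequence is tight. A subsequential weak limit is supported in $[-8,8]$, so its characteristic function is entire. That function vanishes on $[2\pi,4\pi]$ and equals $1$ at the origin, which is impossible. ∎

## 8. Conclusions

We have determined the largest fraction of outliers that the $\ell_1$ objective tolerates, at any positive resolution, over all continuous generators of large latent dimension. It is $1/4$, and ReLU networks approach it. For exact recovery, the optimal fraction is nonincreasing in $k$, by restriction to subspaces. Its limit satisfies
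$$0.2390\ldots<0.2437<\lim_{k\to\infty}\ \sup_{n,G}\ \beta_0(G)<\frac14 .$$

We have not determined this limit, and the gap in Theorem 11 is not explicit. Our generators are designed rather than trained, and we do not claim an efficient algorithm for the resulting nonconvex problem (1).

## 9. Appendix

### 9.1 Proof of Lemma 3

Since $n\ge q$, the standard Gaussian operator norm bound gives $\|H_j\|\le3\sqrt n$ for all $j$, except with probability $pe^{-n/2}$.

Fix an admissible tuple $(u_j,u_j')_j$. Let $X=(H_ju_j+\delta_j)_i$ and $X'=(H_ju_j'+\delta_j)_i$. Modulo $2$, the variable $X$ is uniform and independent of $X-X'\sim\mathcal N(0,\kappa^2)$, where $\kappa\ge p/\eta$. Relative to the uniform law, $X-X'$ modulo $2$ has density
$$1+2\sum_{\nu\ge1}e^{-\pi^2\nu^2\kappa^2/2}\cos(\pi\nu x).$$
So the total variation distance of $(X,X')$ modulo $2$ from the uniform law is at most $\sum_\nu e^{-\pi^2\nu^2\kappa^2/2}\le1/(3\kappa^2)$. For the $p$ independent pairs together, it is at most $\eta^2/3$. Each summand in the lemma therefore has mean at most $\bar\Phi+\eta^2\le\bar\Phi+\eta/4$. By Hoeffding's inequality, the average exceeds $\bar\Phi+\eta/2$ with probability at most $e^{-\eta^2n/72}$.

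Let $\gamma=\eta/(12pA)$. Measure distances between tuples by the maximum of the $2p$ Euclidean distances. The admissible tuples contain a $\gamma$-net of size at most $(1+2R/\gamma)^{2pq}$. On the operator norm event, moving to the nearest net point changes the average by at most $6pA\gamma=\eta/2$. A union bound over the net finishes the proof. ∎

### 9.2 Proof of Lemma 9

Separating even and odd $p$ gives $T=T_1+\theta T_2$, where $T_1,T_2$ are independent with density $(1-|x|)_+$. For twice continuously differentiable $\varphi$ and $\alpha>0$,
$$\alpha^2\,\mathbb E\,\varphi''(x+\alpha T_1)=\varphi(x+\alpha)-2\varphi(x)+\varphi(x-\alpha).$$
The fourth derivative of $x_+^5/120$ is $x_+$. Applying the identity twice, we get for $t\ge0$
$$60\,\mathbb E(T-t)_+=(1+\theta-t)_+^5-2(1-t)_+^5-2(\theta-t)_+^5+(1-\theta-t)_+^5 .$$
In particular, $\mathbb E|T|=(25-\theta)/60$. For $1/2\le t\le\theta$, identity (3) gives $\frac12(1-L_T(1/t))=\Pi(t)/(30t)$, where
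$$\begin{aligned}\Pi(t)&=\tfrac{25-\theta}4-(1+\theta-t)^5+2(1-t)^5+2(\theta-t)^5\\&=(1-10\theta)+\big(\tfrac{35}4+30\theta\big)t-(5+25\theta)t^2+(20\theta-15)t^3+5(1+\theta)t^4-3t^5 .\end{aligned}$$
Substituting $t=1/(2\theta^x)$ and integrating term by term,
$$\begin{aligned}\int_0^1\frac{1-L_T(2\theta^x)}2\,dx&=\frac1{15\log2}\int_{1/2}^{\theta}\frac{\Pi(t)}{t^2}\,dt\\&=\frac1{15\log2}\Big[\frac{37}{192}-\frac{91\theta}8+\Big(\frac{35}8+15\theta\Big)\log2\Big]=\rho_1 .\end{aligned}$$
∎
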